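# A Dichotomy for Autonomous-Decisive Systems with Unrecorded Knowledge Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Rakow's doxastic framework, a system forms each belief from its observation history and its current knowledge base, and then plays an action that is best according to that belief. The existence of such a system for given LTL goals was stated to be decidable. We determine how far this statement reaches when, as the definitions allow, changes of the knowledge base are not recorded in the observations.

Fix the possible beliefs, assume that every knowledge base admits a belief with a best action, and let the knowledge base change at most once. Suppose the new knowledge base admits two such beliefs, one of which has two best actions. Then the existence problem is $\Pi^0_1$-complete for the goal $\Box\neg\mathit{bad}$ and $\Sigma^1_2$-complete for $\Diamond\Box\neg\mathit{bad}$. Otherwise it is decidable for every LTL goal. We also prove the corresponding dichotomy for arbitrary changes. In the $\Sigma^1_2$-complete case with one update, every witness can be forced to compute any given $\Delta^1_2$ set, which is optimal.

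## 1 Introduction

An autonomous vehicle learns about its situation from its sensors and from trusted sources such as a traffic control system. Rakow [1] models these separately, by observations and by a changing knowledge base. A *belief formation* turns them into beliefs, and a *doxastic strategy* turns the history of beliefs into actions. The system is *autonomous-decisive* if it always plays an action that it believes to be best and performs as well as its observations permit. The theorem of [1], restated in [2], says that one can decide whether such a system exists and synthesize it.

The two sources are treated differently. The belief formation receives all past observations, but only the current knowledge base. After a message from traffic control, it knows what it was told but need not know when. The doxastic strategy may recover that moment from the earlier beliefs. Each component can thus know something that the other does not.

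We show that a single such update makes the problem undecidable. No special choice of beliefs is needed. It suffices that the new knowledge base leaves a choice between two beliefs, one of which leaves a choice between two actions. For a fixed co-Büchi goal, the problem then becomes $\Sigma^1_2$-complete, which is as hard as its logical form allows. We also show that these conditions are necessary.

The abbreviation $K_h$ in [1] suggests that the observation history $h$ is meant to determine the knowledge base. With this extra hypothesis the problem is decidable (Lemma 1(c)). The definitions, however, attach knowledge bases to states without any such restriction, and they define belief histories from separate histories of observations and knowledge bases. In that generality the theorem fails, and our dichotomies identify exactly the designs for which the hypothesis can be dropped.

**Outline.** Section 2 recalls the framework. Section 3 proves the dichotomies and their consequences for synthesis. Section 4 discusses related and future work, and Section 5 concludes.

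## 2 Ingredients of the Framework

**A World.** A world $\mathcal W$ is a finite Kripke structure with initial states. Its edges carry pairs of an action of the system, called *ego*, and an action of the environment. Every pair is available at every state. A state $q$ shows an observation $\mathit{obs}(q)$, the valuation of the observable propositions. It also carries a knowledge base $L_{\mathbb K}(q)$ from a finite set $\mathbb K$.

**Beliefs and Knowledge.** A belief is a set of alternative realities, each a Kripke structure with marked current states. A knowledge base is a finite set of formulae interpreted on beliefs. For an LTL goal $\psi$, let $\mathit{Act}(B)$ be the set of *best actions* of the belief $B$. In the terms of [1], these are the current-state choices of its dominant, current-state decisive possible-worlds strategies. We use only that $\mathit{Act}(B)$ and the relation $B\models K$ do not depend on $\mathcal W$.

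**Definition 1 (design, loose, tied).** A *design* consists of a finite set $A$ of ego actions, a finite set $\mathbb B$ of beliefs, the set $\mathbb K$ and a goal $\psi$. For $K\in\mathbb K$ let
$$U(K)=\{B\in\mathbb B: B\models K,\ \mathit{Act}(B)\neq\emptyset\}.$$
We require $U(K)\ne\emptyset$. We call $K$ *loose* if $|U(K)|\ge2$, and *tied* if $|\mathit{Act}(B)|\ge2$ for some $B\in U(K)$.

**Belief Formation and Strategies.** A belief formation maps an observation history $h$ and a knowledge base $K$ to a belief $\mathcal B(h,K)$. A doxastic strategy is a map $\sigma:\mathbb B^+\to A$. A *play* of $(\mathcal B,\sigma)$ is an initial path $q_0q_1\ldots$ on which ego's action at position $i$ is $\sigma(B_0\ldots B_i)$, where
$$B_i=\mathcal B\big(\mathit{obs}(q_0)\ldots\mathit{obs}(q_i),\,L_{\mathbb K}(q_i)\big).$$

**Definition 2 (solution).** The pair $(\mathcal B,\sigma)$ is a *solution* of $\mathcal W$ if

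- $\mathcal B(h,K)\in U(K)$ for all $h,K$,
- $\sigma(B_0\ldots B_i)\in\mathit{Act}(B_i)$ whenever this set is nonempty, and
- every play satisfies $\psi$.

It is *finite-state* if finite automata compute $\sigma$ and, on input $h$, the table $K\mapsto\mathcal B(h,K)$.

A solution exists exactly if some knowledge-consistent autonomous-decisive system achieves $\psi$. Indeed, values that no play uses can be adjusted freely, and no strategy can outperform one that achieves the only goal. Throughout, the design is fixed and the world is the input. Completeness refers to computable many-one reductions.

**Updates.** Let $K\ne K'$. A *one-update world* for $(K,K')$ is one in which the knowledge bases along every initial path form a word in $K^\omega\cup K^+K'^{\,\omega}$.

**Example 1 (A Road Report).** Ego has two actions and three beliefs $B_{\rm slow}$, $B_{\rm fast}$, $B_{\rm wet}$. Each belief has one reality, in which all actions lead from an initial state to an absorbing current state. The proposition *bad* never holds, so both actions are best for $\Box\neg\mathit{bad}$ and for $\Diamond\Box\neg\mathit{bad}$. The first two beliefs satisfy $\Box\mathit{dry}$ and differ in the speed of another car. The third does not satisfy $\Box\mathit{dry}$.

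Ego starts with $K=\emptyset$ and may later be told $K'=\{\mathsf K\,\Box\mathit{dry}\}$. Then $K'$ is loose and tied. If ego believes $B_{\rm wet}$ until the report arrives, $\sigma$ can always recover the time of the report, whereas $\mathcal B$ cannot. Deleting $B_{\rm wet}$ leaves $K'$ loose and tied, so two beliefs and two actions will suffice for our lower bounds.

## 3 Autonomous Decisions under Knowledge Updates

### Decidable Cases

We use the following theorem of Pnueli and Rosner [4] and Kupferman and Vardi [5], in the form of [3, Theorem 2]. Let two players with synchronous perfect recall cooperate against Nature on a finite graph with an $\omega$-regular objective. Suppose that player 1's observation of a position determines player 2's. Then the existence of a winning pair of strategies is decidable, and a finite-state pair can be constructed whenever one exists.

Call a knowledge base *late* in $\mathcal W$ if it occurs after a different one on some initial path.

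**Lemma 1.** *Under each of the following conditions, solvability is decidable and a finite-state solution can be synthesized for every solvable world.*

*(a) No late knowledge base is loose.*

*(b) At most one knowledge base is tied, and no late one is.*

*(c) Along initial paths, the observation history determines the current knowledge base.*

*Proof.* We simulate a step from $q$ by a move of player 1, a move of player 2 and Nature's choice of the successor. Both players see whose turn it is, illegal moves lose, and the objective is $\psi$.

For (a) and (c), player 1 sees $\mathit{obs}(q)$, $L_{\mathbb K}(q)$ and its own move, a belief $B\in U(L_{\mathbb K}(q))$. Player 2 sees only $B$ and chooses from $\mathit{Act}(B)$. The cited theorem applies, and a solution gives a winning pair.

Conversely, take a winning pair and let $\sigma$ be player 2's strategy. In (a), $\mathcal B(h,K)$ is forced unless $K$ is loose. For loose $K$, use player 1's choice on $h$ and the constant history $K\ldots K$, the only knowledge history that can end in $K$. In (c), recover the knowledge history from $h$ by a subset construction. Both conversions preserve plays and finite memory.

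For (b), let $K_0$ be the tied knowledge base, or any knowledge base if none is tied. Player 1 sees $\mathit{obs}(q)$ and its own move, a table $g\in\prod_KU(K)$. Its strategies thus correspond to belief formations. Player 2 sees $g(K_0)$ and chooses from $\mathit{Act}(g(K_0))$. That action is executed if $L_{\mathbb K}(q)=K_0$. Otherwise the unique best action of $g(L_{\mathbb K}(q))$ is executed.

Whenever ego has a choice of action, the knowledge base has been $K_0$ throughout, so player 2 has seen the actual belief history. Hence winning pairs and solutions translate into each other, preserving finite memory, and the cited theorem applies again. ∎

### Printers

A *printer* $N$ is a Turing machine with an initially blank tape on cells $0,1,2,\ldots$. It never halts, never leaves the tape and keeps its head on cell $0$ in its first step. It is deterministic relative to a sequence $z\in\{0,1\}^\omega$ and has two special kinds of states.

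- *Draw states* occur only with the head on cell $0$. At time $t$, such a state chooses the next state according to $z_t$ and changes nothing else.
- In a *print state*, the cells holding the symbols $0$ or $1$ form an initial segment of the tape. We say that $N$ *prints* the word on this segment.

We call $z$ *covering* if every $x\in\{0,1\}^\omega$ with infinitely many ones has a prefix that $N$ prints on $z$.

Let $C_t(s)$ be the content of cell $s$ at time $t$, including the state if the head is there. Let $C_t(-1)$ be a boundary symbol $\vdash_{z_t}$. Let $\Gamma$ be the set of triples of contents and boundary symbols, and put
$$X_z(s,t)=\big(C_t(s-1),C_t(s),C_t(s+1)\big).$$
There is a function $\delta$ on $\Gamma$ with $C_{t+1}(s)=\delta(X_z(s,t))$ for all $s\ge0$. Moreover, $C_t(s)$ is blank for $s\ge\max(t,1)$. A triple $(\alpha,\beta,\gamma)$ *overlaps* $(\alpha',\beta',\gamma')$ if $\beta=\alpha'$ and $\gamma=\beta'$.

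A content *admits* a bit $b$ if its tape symbol is not $1-b$ and any state it carries is a print state. Thus
$$N\text{ prints a prefix of }x\text{ at time }t\iff C_t(s)\text{ admits }x_s\text{ for all }s\le t.\tag{1}$$

### The World of a Printer

Let $K'$ be loose and tied, and write $U=U(K)$ and $U'=U(K')$. The construction uses only these two sets and their sets of best actions.

The time of the update will tell $\sigma$ which tape cell to simulate. The belief formation does not know this time, so it can be used to compare neighbouring cells. The difficulty is that $\mathcal B$ may pass its observations on to $\sigma$, while the goal cannot inspect beliefs. We reserve some early update times for audits that prevent this.

Choose $B^*\in U'$ with distinct $a_0,a_1\in\mathit{Act}(B^*)$. Choose $B^-\in U$ and $B^+\in U'\setminus\{B^-\}$, and let
$$T=\{B\in U':a_0,a_1\in\mathit{Act}(B)\},\qquad M=2^{|T|}+|U'|.$$

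The world $\mathcal W_N$ shows observations $(v,b)$ from $\Sigma=(U'\cup\{?\})\times\{0,1\}$. A value $v\in U'$ *dictates* a belief, and $?$ leaves it free. Positions $0,\ldots,M$ show $(B^+,0)$, and we call this prefix $\pi$. The environment chooses the later observations and the position of the update as described below. Ego's actions affect neither. The proposition *bad* is unobservable, and it holds forever once ego violates a rule.

**Audits.** There is one audit for each subset $D\subseteq T$ and one for each belief $E\in U'$. They correspond to updates at positions $1,\ldots,M$. After such an update, the environment may continue $\pi$ with any sequence of letters $(v_i,b_i)\in\Sigma$. At every position $i>M$ with $v_i\in T$, the following rule applies.

- In audit $D$, ego must play $a_1$ if $v_i\in D$, and $a_0$ otherwise.
- In audit $E$, provided $v_{i-1}\ne{?}$, ego must play $a_1$ if $v_{i-1}=E$, and $a_0$ otherwise.

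**Rounds.** Choose $\ell$ so that $\mathit{Msg}=U'^{\,\ell}$ has at least $|\Gamma|+2$ elements. Regard $\Gamma$ and two further symbols *wait* and *stop* as elements of $\mathit{Msg}$. Fix an injective code $\mathit{Msg}\times\Gamma\to\{a_0,a_1\}^r$.

If no update occurs by position $M$, the remaining positions form rounds $0,1,\ldots$. In round $t$ the environment chooses an *input* $I_t=(x_t,d_t)$. Here $x_t$ is a bit, and either $d_t\in\mathit{Msg}$ (the round is *dictated*) or $d_t={?}^\ell$ (it is *free*). The round first shows $(B^+,0)$. It then shows the $\ell$ letters of $d_t$ and $r$ copies of $B^*$, each paired with $x_t$.

The environment may update at the first position of any round $s$. We then speak of *cell $s$*. If it never updates, *bad* never holds.

In each round $t\ge s$, the last $r$ actions of cell $s$ must encode a pair $(w_t,c_t)$. We call $w_t$ its *report*. Let $j$ be the first dictated round of the whole play, with $j=\infty$ if there is none. The further rules for cell $s$ are as follows.

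- **(r0)** If round $t\ge s$ is dictated, then $w_t=d_t$.
- **(r1)** The right entry of $c_s$ is blank. Its middle entry is blank if $s>0$ and is $C_0(0)$ if $s=0$. For $t\ge s$, the middle entry of $c_{t+1}$ is $\delta(c_t)$. If $s=0$, the left entry of every $c_t$ is a boundary symbol.
- **(r2)** Suppose $j\in\{s,s+1\}$ and $t+1$ is the first free round after $j$. Then $w_{t+1}\in\Gamma$. If $j=s$, then $c_t=w_{t+1}$. If $j=s+1$, then $c_t$ overlaps $w_{t+1}$.
- **(r3)** If $s=0<j$, then $w_0=\mathit{wait}$. Suppose the first report other than *wait* occurs in round $t+1$, where $s\le t$ and $t+1<j$. Then the middle entry of $c_t$ admits $x_s$.

Finally, *bad* also holds at the first position of round $t+1$ whenever $s\le t<j$, $x_t=1$ and $w_s=\dots=w_t=\mathit{wait}$. We call these positions *marked*.

The world $\mathcal W_N^{\Box}$ is the same, except that it has no marked positions and (r3) is replaced by:

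- **(r3′)** $w_t=\mathit{wait}$ for $s\le t<j$, and no middle entry of a $c_t$ carries a print state.

Both are finite one-update worlds computable from $N$. An audit stores its number and the last two observations. A cell stores $x_s$, the previous triple, the data of the current round and finitely many flags concerning $j$ and the reports.

### What the Audits Enforce

Fix a solution $(\mathcal B,\sigma)$ of $\mathcal W_N$ for $\Diamond\Box\neg\mathit{bad}$, or of $\mathcal W_N^\Box$ for $\Box\neg\mathit{bad}$. No play violates a rule. For $h\in\Sigma^+$ put $Y(h)=\mathcal B(\pi h,K')$. For $h\in\Sigma^*$ let $\bar Y(h)$ be the sequence of values of $Y$ on the nonempty prefixes of $h$.

**Lemma 2.** *Let $\bar Y(h)=\bar Y(h')$, $v,v'\in U'$ and $b,b'\in\{0,1\}$. Then*
$$Y(h\,(v,b))=Y(h'\,(v',b'))\iff v=v'.$$

*Proof.* In each audit, the belief history after $\pi g$ is a fixed word followed by $\bar Y(g)$. So within one audit, the action depends only on $\bar Y(g)$.

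First let $v,v'\in T$. Audits $\emptyset$ and $T$ demand $a_0$ and $a_1$, respectively, under the belief $Y(h(v,b))$. This belief therefore lies in $T$, and so does $Y(h'(v',b'))$. If the two are equal, audit $\{v\}$ gives $v=v'$. Taking $h'=h$ and $b'=b$ shows that $v\mapsto Y(h(v,b))$ is injective, hence a permutation of $T$. Consequently $Y(h'(v,b'))=Y(h(v'',b))$ for some $v''\in T$, and the implication just proved gives $v''=v$. This proves the lemma for $v,v'\in T$.

Now let $v,v'\in U'$ yield equal beliefs. Append $(B^*,0)$ to both histories. By the first part, their belief sequences remain equal. Audit $E=v$ then gives $v'=v$. Hence $v\mapsto Y(h(v,b))$ is a permutation of $U'$, and the converse follows as before. ∎

So the belief formation must follow every dictation, up to a renaming that carries no additional information. This limits what a cell can learn.

**Lemma 3.** *For every input sequence $I$ there are messages $m_t(I)\in\mathit{Msg}$ with the following properties.*

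1. *$m_t(I)$ depends only on $I_0,\ldots,I_t$, and it equals $d_t$ in dictated rounds.*
2. *Every cell $s\le t$ reports $w_t=m_t(I)$.*
3. *Its triple is $c_t=F\big(s,I_{<s},m_0(I)\ldots m_t(I)\big)$ for a function $F$ that depends only on the solution.*

*Proof.* Put $\Phi(v_1\ldots v_n)=\bar Y((v_1,0)\ldots(v_n,0))$. By Lemma 2, $\Phi$ permutes each $U'^{\,n}$, and it commutes with taking prefixes. Let $e(h)=\Phi^{-1}(\bar Y(h))$. Lemma 2, applied to $h$ and to $e(h)$ paired with zeros, gives $e(h(v,b))=e(h)\,v$ for $v\in U'$.

On the observations produced by $I$, round $t$ therefore contributes to $e$ a block $B^+\,m_t(I)\,(B^*)^r$. This defines $m_t(I)$ and proves the first claim.

Consider the belief history of cell $s$ at the end of round $t$. Its part before the update depends only on $s$ and $I_{<s}$. The rest is a suffix of $\bar Y(h)=\Phi(e(h))$, where $h$ consists of the observations in rounds $0,\ldots,t$. This suffix is determined by $s$ and $m_0(I),\ldots,m_t(I)$. So both $w_t$ and $c_t$ are functions of the data in the third claim.

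Replacing $d_t$ by $m_t(I)$ changes none of these data, since $t\ge s$. Rule (r0) for the modified input now gives the second claim. ∎

### Correctness of the Construction

**Lemma 4.** *The world $\mathcal W_N$ has a solution for $\Diamond\Box\neg\mathit{bad}$ iff some $z$ is covering, and every solution computes such a $z$. The world $\mathcal W_N^\Box$ has a solution for $\Box\neg\mathit{bad}$ iff there is a $z$ on which $N$ never prints.*

*Proof.* **From a solution to $z$.** Let $\vdash_{z_t}$ be the left entry of $F(0,\varepsilon,\mathit{wait}^{t+1})$. The solution computes $z$ by simulating cell $0$ with *wait* dictated in all rounds.

Let $x$ have infinitely many ones, and let $I$ be the input with bits $x$ and only free rounds. Cell $0$ cannot report *wait* forever, since its play would have infinitely many marked positions. By (r3), its first report is *wait*. So there is $n\ge0$ with
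$$m_0(I)=\dots=m_n(I)=\mathit{wait}\ne m_{n+1}(I).$$
For $s\le t\le n$ let $X(s,t)=F(s,I_{<s},\mathit{wait}^{t+1})$. This is the triple of cell $s$ in round $t$ on input $I$.

Fix $1\le j\le t\le n$. Let $I'$ agree with $I$ except that it dictates *wait* in rounds $j,\ldots,t$. Its messages up to round $t$ are all *wait*, and $I'_{<j}=I_{<j}$. By Lemma 3, cells $j-1$ and $j$ still output $X(j-1,t)$ and $X(j,t)$ in round $t$ on $I'$. In the next round both report $m_{t+1}(I')$. By (r2), $X(j-1,t)$ overlaps $X(j,t)$.

Induction on $t$ now gives $X(s,t)=X_z(s,t)$ for all $s\le t\le n$:

- The middle entries are correct by (r1) and the induction hypothesis.
- The left entry for $s=0$ is correct by the definition of $z$, and the right entry for $s=t$ by (r1).
- All other entries are correct by overlap.

For every $s\le n$, rule (r3) on input $I$ says that $C_n(s)$ admits $x_s$. By (1), $N$ prints a prefix of $x$. Since $z$ does not depend on $x$, it is covering.

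In $\mathcal W_N^\Box$, take any input with only free rounds. By (r3′), all its messages are *wait*. The same argument gives $X(s,t)=X_z(s,t)$ for all $s\le t$, and (r3′) excludes printing.

**From $z$ to a solution.** Let $\mathcal B(h,K)=B^-$. Under $K'$, let $\mathcal B$ form the dictated belief whenever there is one. In a free round $t$, let it spell out the following message:

- $X_z(j,t-1)$, if $t$ is the first free round after $j$;
- *stop*, if $t<j$ and $N$ printed a prefix of $x$ before time $t$;
- *wait*, otherwise.

By (1), these cases depend only on observations already made. At free positions of histories that do not follow the pattern of rounds, it forms $B^+$.

The update position always dictates $B^+$. So $\sigma$ recognizes it as the first position whose belief differs from $B^-$. In an audit, $\sigma$ applies the audit's rule with beliefs in place of dictations. As cell $s$, it uses the last $r$ positions of round $t$, where the belief is $B^*$, to encode the message just received and $X_z(s,t)$. In all other cases it plays a fixed default $\mathit{def}(B)\in\mathit{Act}(B)$ of the current belief $B$.

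All these actions are best actions, and the audits and (r0)–(r2) are satisfied. The first clause of (r3) holds because nothing is printed before time $0$. For its second clause, a change from *wait* in round $t$ to *stop* in round $t+1$ means that a prefix of $x$ is printed at time $t$, so (1) applies.

Infinitely many marked positions would require $j=\infty$, infinitely many ones in $x$, and only *wait* reports. If $z$ is covering, the first two conditions imply that *stop* is sent in all sufficiently late rounds. Hence we have a solution of $\mathcal W_N$. If instead $N$ never prints on $z$, the same pair satisfies (r3′) and solves $\mathcal W_N^\Box$. ∎

### The Dichotomies

We use Kleene's normal form [6]. For every $\Pi^1_1$ relation $P\subseteq\mathbb N\times\{0,1\}^\omega$ there is a decidable $R$ with
$$P(n,Z)\iff\forall f\in\mathbb N^\omega\ \exists k\ R(n,Z{\restriction}k,f{\restriction}k).\tag{2}$$
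The $\Sigma^1_2$ subsets of $\mathbb N$ are the sets $\{n:\exists Z\,P(n,Z)\}$ for such $P$.

**Theorem 1 (One Update).** *Fix a design with $\mathbb K=\{K,K'\}$, $K\neq K'$, and consider one-update worlds for $(K,K')$.*

*(a) If $K'$ is loose and tied, solvability is $\Sigma^1_2$-complete when $\psi=\Diamond\Box\neg\mathit{bad}$ and $\Pi^0_1$-complete when $\psi=\Box\neg\mathit{bad}$.*

*(b) Otherwise, for every LTL goal, solvability is decidable and a finite-state solution can be synthesized for every solvable world.*

*Proof.* Only $K'$ can be late, so (b) follows from Lemma 1(a) or 1(b).

The upper bounds in (a) hold for all worlds. A pair $(\mathcal B,\sigma)$ can be coded by an infinite bit sequence. Being a play and satisfying $\psi$ are arithmetical properties. So the solutions form a $\Pi^1_1$ set, uniformly in the world, and solvability is $\Sigma^1_2$. For $\Box\neg\mathit{bad}$, König's lemma shows that a solution exists iff *bad* can be avoided up to every finite horizon. This is a $\Pi^0_1$ condition.

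For $\Sigma^1_2$-hardness, take $P$ and $R$ as in (2). The printer $N_n$ goes through all finite sequences $u=(u_0,\ldots,u_{k-1})$ of natural numbers. It draws and stores bits $Z_0,Z_1,\ldots$ until it has at least $k$ of them. If $R(n,Z{\restriction}k,u)$ holds, it prints $0^{u_0}1\cdots0^{u_{k-1}}1$.

Every $Z$ is drawn on some $z$, and $z$ computes the drawn sequence. The words with infinitely many ones are exactly the words $0^{f(0)}1\,0^{f(1)}1\cdots$. Hence $z$ is covering iff its drawn sequence satisfies $P(n,Z)$. By Lemma 4, $\mathcal W_{N_n}$ is solvable iff $\exists Z\,P(n,Z)$.

For $\Pi^0_1$-hardness, let $N$ simulate a given Turing machine without drawing and without using the symbols $0$ and $1$. If that machine halts, $N$ stays forever in a print state and changes nothing. By Lemma 4, $\mathcal W_N^\Box$ is solvable iff the machine does not halt. ∎

With repeated updates, the two choices may belong to different knowledge bases.

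**Theorem 2 (Arbitrary Updates).** *Fix a design and consider all worlds over $\mathbb K$. If $|\mathbb K|\ge2$, some knowledge base is loose and some knowledge base is tied, then the conclusion of Theorem 1(a) holds. Otherwise the conclusion of Theorem 1(b) holds.*

*Proof.* If $|\mathbb K|=1$ or no knowledge base is loose, Lemma 1(a) applies. If none is tied, Lemma 1(b) applies. In the remaining case the upper bounds are already proved. If some knowledge base is both loose and tied, Theorem 1 gives hardness.

So let $K_1$ be tied and $K_2\ne K_1$ be loose. We treat two steps as one and apply the construction to the action set $A^2$, with
$$U=U(K_1)\times U(K_2),\quad U'=U(K_2)\times U(K_1),\quad \mathit{Act}((B,B'))=\mathit{Act}(B)\times\mathit{Act}(B').$$
Choose $B^*=(E_2,E_1)\in U'$, an action $\alpha\in\mathit{Act}(E_2)$ and distinct $\beta_0,\beta_1\in\mathit{Act}(E_1)$. Put $a_i=(\alpha,\beta_i)$. Choose defaults componentwise, with $\mathit{def}(B)=\alpha$ whenever $\alpha\in\mathit{Act}(B)$.

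Split each step of the resulting world into two steps, in which ego plays the two components of its action. Both carry the propositions of the original state. Label them $K_1,K_2$ before the update and $K_2,K_1$ from the update on.

For $h=o_0\ldots o_i$, let $h^1=o_0o_0\ldots o_{i-1}o_{i-1}o_i$ and $h^2=h^1o_i$. A solution $(\mathcal B^\circ,\sigma^\circ)$ of the split world gives one of the original world by pairing consecutive actions and setting
$$\mathcal B(h,K)=\big(\mathcal B^\circ(h^1,K_1),\mathcal B^\circ(h^2,K_2)\big),\qquad\mathcal B(h,K')=\big(\mathcal B^\circ(h^1,K_2),\mathcal B^\circ(h^2,K_1)\big).$$

Conversely, if the original world is solvable, take the solution built in Lemma 4. The arguments of $\mathcal B^\circ$ above are all distinct, so the equations define $\mathcal B^\circ$. The first component of $\sigma$'s action is always the default of the first component of the current belief. It can therefore be played before the second belief is formed, and $\sigma$ splits as well. Splitting thus preserves solvability for both goals, and the reductions of Theorem 1 apply. ∎

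| Changes of the knowledge base | Undecidable exactly if |
|---|---|
| determined by the observations | never |
| at most one, from $K$ to $K'$ | $K'$ is loose and tied |
| arbitrary | there are at least two knowledge bases, one is loose, and one (possibly the same) is tied |

*Table 1: The classification for the goals $\Box\neg\mathit{bad}$ and $\Diamond\Box\neg\mathit{bad}$.*

### Limits of Synthesis

**Corollary 1.** *Fix a design as in Theorem 1(a), with $\psi=\Diamond\Box\neg\mathit{bad}$, and consider one-update worlds.*

*(a) For every $\Delta^1_2$ set $H\subseteq\mathbb N$ there is a solvable world all of whose solutions compute $H$. Conversely, every solvable world has a $\Delta^1_2$ solution.*

*(b) The existence of a finite-state solution is $\Sigma^0_1$-complete. The size of a smallest one has no computable bound in the size of the world.*

*Proof.* (a) Both $H$ and its complement are $\Sigma^1_2$. This class is closed under number quantifiers and positive Boolean operations, so the singleton $\{H\}$ is $\Sigma^1_2$. Hence there is a nonempty $\Pi^1_1$ set whose members all have the form $H\oplus Z'$. Build its printer from (2). By Lemma 4, the resulting world is solvable and every solution computes a member of that set. The converse is the Novikov–Kondo–Addison basis theorem [6]: every nonempty $\Pi^1_1$ subset of $\{0,1\}^\omega$ has a $\Delta^1_2$ member.

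(b) Finite-state candidates can be enumerated and model checked. For hardness, use $\mathcal W_N$ with the last printer in the proof of Theorem 1. If the machine does not halt, nothing is printed and no solution exists. Otherwise $N$ prints the empty word from some time $n$ on, so $z=0^\omega$ is covering. Then $X_z(s,t)$ depends only on $\min(s,n+2)$ and $\min(t,n)$, and the solution of Lemma 4 is finite-state. A computable size bound would make the problem decidable. ∎

A bounded record of the updates does not help either.

**Corollary 2.** *For every fixed $d$, Theorem 1(a) remains true if the belief formation also receives the knowledge bases of the preceding $d$ positions.*

*Proof.* Lengthen $\pi$ by $d$ letters $(B^+,0)$ and apply the audit rules only after it. Begin each round with $d+1$ copies of $(B^+,0)$. Define $Y$ by supplying $K'$ for all $d+1$ knowledge bases.

In an audit, all beliefs after $\pi$ are given by $Y$. For cell $s$, the beliefs at the first $d$ positions of round $s$ depend only on $s$ and $I_{<s}$, and all later beliefs are given by $Y$. So Lemmas 2–4 hold with the same proofs. The upper bounds are unchanged. ∎

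**Corollary 3.** *For finite games of two players with imperfect information and synchronous perfect recall against Nature, in the model of [3], the existence of a winning pair of unrestricted strategies for a co-Büchi objective is $\Sigma^1_2$-complete.*

*Proof.* Take the design of Example 1 and a one-update world. Player 1 sees $\mathit{obs}(q)$ and chooses a table $g\in\prod_KU(K)$. Player 2 sees only $g(L_{\mathbb K}(q))$ and chooses an action. Winning pairs for $\Diamond\Box\neg\mathit{bad}$ correspond to solutions, so Theorem 1 gives hardness. Membership follows as in that theorem. ∎

## 4 Related and Future Work

The framework and the decision problem are Rakow's [1, 2]. The decidable halves of our dichotomies are applications of synthesis under hierarchical information [3, 4, 5].

That incomparable information causes undecidability goes back to Peterson and Reif [7] and Pnueli and Rosner [4]. Finkbeiner and Schewe [8] characterize the undecidable architectures by information forks. Our use of nearby starting times to check a computation comes from [4]. Rule (r2) is a consistency test of the kind used in two-prover proofs [9].

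These results do not directly cover belief formation. Here only one component acts, the goal cannot mention the messages it receives, and its available actions depend on those messages. The message alphabet is prescribed by the design. Gastin, Sznajder and Zeitoun [10] study specifications that cannot mention internal channels. The idea of filling such a channel with prescribed traffic, so that it can carry nothing else, appears in their undecidability proof. Lemma 2 achieves this for every loose and tied knowledge base, with the time of one update as the receiver's only private information.

Bollig et al. [11] recently characterized decidability for two processes under $\omega$-regular lossy-link adversaries. There both processes produce outputs, and undecidability arises from continuing uncertainty about message delivery.

The closest work on the degree of undecidability is by Janin [12]. For his two-process distributed games he obtains $\Pi^0_1$-completeness for safety and states $\Sigma^1_1$-completeness for $\omega$-regular objectives. Corollary 3 shows that no $\Sigma^1_1$ upper bound holds in the model of [3]. The second analytical level is known from universality problems for infinite computations, see Finkel [13]. We know of no earlier published $\Sigma^1_2$ lower bound for finite games of this kind.

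Our belief formations cannot consult their earlier beliefs. It remains open whether the same boundary holds when each belief is obtained by revising the previous one, or when updates must follow a prescribed graph of knowledge bases.

## 5 Conclusion

If knowledge updates are not recorded in the observations, one update can make autonomous decisiveness undecidable. For the two goals considered, this happens exactly when the new knowledge base admits several beliefs with best actions and one of them has several. For the co-Büchi goal the problem is then $\Sigma^1_2$-complete, and neither a restriction to finite-state systems nor a bounded record of past knowledge bases restores decidability. Recording the knowledge base among the observations does.
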